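\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Sharp Rank Law for a Layerwise Variant of Simba on the Flat Areas of Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simba preconditions the gradient with its own outer product and keeps only $r+1$ eigenvalues of that matrix. It was designed to overcome flat areas and vanishing gradients, with $r$ chosen to save computation. We show that in deep linear networks $r$ decides how many directions can be recovered. We analyze a momentum-free variant that updates one random layer at a time, with random step sizes, no eigenvalue floor, and a weight decay along the directions of the step. The loss is smooth and uniformly decreasing in the Gram matrix of the network. From every initialization with layer norms at most one and end-to-end rank at least $r+1$, the method brings $r+1$ singular values of the network close to one with high probability. The number of iterations is polynomial in the depth and input dimension, and the initial signal enters only through a double logarithm. The count is sharp. For every such loss and all large depths, on an open set of initializations, the next singular value stays exponentially small for exponentially many exact-gradient iterations. With slower resampling of layers and a small random perturbation of the loss, the method also evades strict saddles. For least squares with an exactly fitted ridge read-out and a small trace term, it then matches the best predictor of rank $r+1$, or of the bottleneck width if that is smaller, in polynomially many iterations. No eigengap or conditioning assumption on the data is needed.
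\end{abstract}

\section{Introduction}

Consider the training problem
\begin{equation}\label{problem}
\min_{\|W_1\|,\dots,\|W_L\|\le 1} f(W_1,\dots,W_L):=\phi(Z),\qquad Z=X^TX,\quad X=W_L\cdots W_1,
\end{equation}
where $W_l\in\R^{d_l\times d_{l-1}}$, $n:=d_0$, and $\|\cdot\|$ is the spectral norm. The widths are arbitrary, so the network may have bottlenecks. An objective of this form is what remains of a regression or autoencoding problem once the output layer is fitted by ridge regression (Section~\ref{sec:app}).

Tsipinakis and Parpas \cite{simba} introduced Simba to deal with saddle points and flat areas. They observed that it trains deep autoencoders on which diagonal methods stall, although their theory covers only strongly convex functions. Problem \eqref{problem} is a setting in which their two design decisions can be examined.

\textbf{Question I: Does the preconditioner overcome vanishing gradients?}
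If every layer damps some direction by one half, its share of the gradient of \eqref{problem} is of order $4^{-L}$. Normalizing the gradient is not enough once other directions have been learned, because these determine the norm. Results on strict saddles do not apply either, since the curvature in the damped direction is also exponentially small.

\textbf{Question II: What does the truncation cost?}
Simba computes $r+1$ eigenvalues of the preconditioner and replaces all the others by the last one computed. No part of the gradient is discarded, so one might expect a small $r$ to cost only a moderate factor in time.

We answer both questions for the variant in Algorithm~\ref{alg}. The answer is governed by the number
\[
\rho:=\min\{r+1,d_0,\dots,d_L\}.
\]
Under the assumptions of Section~\ref{sec:analysis}, the method recovers $\rho$ directions in polynomial time whenever $\rank X_0\ge\rho$. Recovering one more can take exponential time, even when the network is wide enough to carry it.

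\begin{algorithm}[t]
\caption{Layerwise Simba with directional weight decay}\label{alg}
\begin{algorithmic}
\Require layers with $\|W_l\|\le1$, truncation $r\ge0$, step size $t$, resampling probability $\theta$, any initial index $l$.
\For{$k=0,1,\dots$}
\State $\hat N_k=-\nabla\phi(Z_k)+\Xi_k$ \quad ($\Xi_k$ is an error or perturbation, possibly zero)
\State With probability $\theta$, redraw $l$ uniformly from $\{1,\dots,L\}$ \quad (coarse space)
\State Draw $t_k$ uniformly from $[t/2,t]$
\State $G=(W_L\cdots W_{l+1})^TX_k\hat N_k(W_{l-1}\cdots W_1)^T=U\diag(s_i)V^T$ \quad (compact SVD)
\State $C=\diag(c_i)$ with $c_i=s_i/\max\{s_i,s_{r+1}\}$ \quad ($s_{r+1}=0$ if $\rank G\le r$)
\State $D=UCV^T$ (Simba direction), \quad $P=UCU^T$, \quad $Q=VCV^T$
\State $W_l\gets W_l(I-t_kQ)+t_kD$, \quad then \quad $W_l\gets(I-t_kP)W_l+t_kD$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}

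The landscape of linear networks was studied in \cite{baldi,kawaguchi}, and the benefit of near-isometric products in \cite{saxe}. Shamir \cite{shamir} proved that gradient descent from standard initializations can need time exponential in the depth, already for scalar layers. Polynomial bounds are known for nearly balanced initializations with a deficiency margin \cite{arora}, for wide Gaussian networks \cite{duhu}, and for orthogonal initializations \cite{hxp}. These results start the method away from the flat areas. Bah et al.\ \cite{bah} allow bottlenecks. They show that gradient flow almost always reaches a minimizer among matrices of \emph{some} rank, without determining that rank or the time needed.

Without truncation and sampling, the Simba direction is the polar factor used in spectral descent \cite{carlson} and Muon \cite{muon}. With decoupled weight decay this is a Frank--Wolfe step on a spectral ball \cite{pethick}, and our decay rule extends that observation to truncated directions. Updating random subsets of layers was analyzed in \cite{drop}, with first-order guarantees. For factorizations with two factors, Ma et al.\ \cite{ma} prove rates independent of the condition number, using randomized step sizes and scaled orthonormal initializations. Rhee et al.\ \cite{rhee} describe how polar steps avoid slow saddle-to-saddle dynamics. Truncated polar steps have been analyzed on convex problems \cite{yang}, and experiments on language models find that orthogonalizing too few directions is harmful \cite{magakyan}. We are not aware of an earlier result that relates the truncation of the preconditioner to the rank a deep network can learn in polynomial time.

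Our treatment of strict saddles uses the localization and anti-concentration ideas of \cite{ge,jin}. Random step sizes were used for saddle avoidance in \cite{cll}.

\subsection{Contributions}

All results concern Algorithm~\ref{alg} in exact arithmetic, with a smooth loss satisfying $-\nabla\phi\succ0$ (Assumption~\ref{ass:loss}).

Theorem~\ref{thm:upper} is the positive half of the law. From any feasible initialization of rank at least $\rho$, after polynomially many iterations the network is nearly an isometry on at least $\rho$ dimensions, with high probability. No balancedness, overparameterization or perturbation is needed. With slow resampling and a small random $\Xi_k$, the subspace found is also approximately second-order stationary. The perturbation is multiplied by $X_k$ in the gradient, so it vanishes together with the signal.

Theorem~\ref{thm:lower} is the negative half. For every admissible loss and all large depths, there is an open set of initializations from which singular value number $r+2$ stays below $e^{-L/8}$ for $e^{L/8}$ exact-gradient iterations. Thus normalizing each layer's gradient ($r=0$) guarantees one direction, and each further eigenvalue guarantees exactly one more, up to the narrowest width.

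Corollary~\ref{cor} applies the law to least squares with a ridge read-out. When $r+1$ is at least the bottleneck width, it gives global convergence for deep linear autoencoders. Our polynomials have large degree, which we have not tried to optimize.

\section{Description of the Algorithm}

We first collect the matrix facts used later, and then explain how Algorithm~\ref{alg} relates to the original method.

\subsection{Background Knowledge: Exterior Powers and Matrix Norms}

Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The exterior power $\Lambda^jM$ is the matrix of $j\times j$ minors of $M$. It respects products and transposes, and its eigenvalues and singular values are the $j$-fold products of those of $M$. We write
\[
v_j(M):=\|\Lambda^jM\|=\sigma_1(M)\cdots\sigma_j(M),\qquad e_j(M):=\tr\Lambda^jM .
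\]
Thus $v_j$ is submultiplicative, and $e_j$ is the sum of the principal minors of order $j$. The latter depends only on the nonzero eigenvalues.

We also use the following standard facts; see \cite{bhatia} for background.
\begin{itemize}
\item If $0\preceq M\preceq M'$, then $M^{1/2}\preceq M'^{1/2}$.
\item A Lipschitz scalar function, applied to symmetric matrices, is Lipschitz in $\|\cdot\|_F$ with the same constant.
\item $\|M\|_*=\min\{\frac12(\|Y\|_F^2+\|Y'\|_F^2):M=YY'^T\}$.
\item The spectral radius of $M$ equals $\limsup_m|\tr M^m|^{1/m}$.
\end{itemize}

\subsection{Layerwise Simba}

Let $A_l=W_L\cdots W_{l+1}$, $B_l=W_{l-1}\cdots W_1$ and
\[
G_l:=A_l^TX\hat NB_l^T .
\]
When $\Xi=0$, this is $-\frac12\nabla_{W_l}f$. Simba multiplies $G$ by the inverse square root of $GG^T$, after raising every eigenvalue to at least the $(r+1)$-th one and to a floor $m$. The result has singular values $s_i/\max\{s_i,s_{r+1},\sqrt m\}$. For $m=0$ this is the direction $D$ of Algorithm~\ref{alg}. If $\rank G\ge\rho$, then
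\begin{equation}\label{eq:c}
c_i=\min\{1,s_i/s_\rho\}.
\end{equation}

We keep this direction and depart from \cite{simba} in four ways. \textbf{(a)} The coarse space is one whole layer, instead of random rows of every layer. \textbf{(b)} There is no momentum and no floor, and the SVD is exact. \textbf{(c)} The step size is random. \textbf{(d)} The step is accompanied by weight decay, first on the right and then on the left.

The decay acts on each singular direction in proportion to the step taken there. For square $G$ of full rank and $C=I$, it is ordinary decoupled weight decay. Directions neglected by the truncation are barely decayed, so the decay does not suppress them. Forming $P$ and $Q$ uses the whole SVD, and our results concern iteration counts only.

\section{Convergence Analysis}\label{sec:analysis}

After the assumptions, we prove three lemmas: one on the gradients of different layers, one on a single step, and one on the volume transmitted by the network. The two halves of the law follow from them.

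\begin{assumption}\label{ass:loss}
The function $\phi$ is $C^3$ near $\mathcal Z=\{Z:0\preceq Z\preceq I_n\}$. On $\mathcal Z$, its second and third derivatives are bounded by $1$ as multilinear forms in the Frobenius norm. Moreover, for some $\nu>0$,
\[
2\nu I\preceq N(Z):=-\nabla\phi(Z)\preceq\tfrac12I .
\]
\end{assumption}

The upper bounds can be arranged by scaling $\phi$. The lower bound says that transmitting more signal in any direction reduces the loss. Convexity is not assumed.

\begin{assumption}\label{ass:step}
The step size satisfies $0<t\le\nu/100$. Each $\Xi_k$ is symmetric, satisfies $\|\Xi_k\|_F\le\zeta\le\nu$, and is chosen before the random draws of iteration $k$.
\end{assumption}

Both assumptions are in force throughout this section. They give $\nu I\preceq\hat N\preceq I$. We put $H:=X\hat NX^T$ and $\mu_i:=\lambda_i(H)\ge\nu\sigma_i(X)^2$.

\begin{lemma}\label{lem:product}
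Suppose all layers have norm at most one, and let $j\le\rank X$. Then
\begin{equation}\label{eq:volumes}
v_j(G_l)\ge v_j(H)\ \text{ for every } l,\qquad v_j(X)\prod_{l=1}^Lv_j(G_l)\ge v_j(H)^L .
\end{equation}
Moreover, for every $\gamma>0$,
\begin{align}
\frac1L\sum_l\sum_i\sigma_i(G_l)^\gamma&\ge\sum_{i\le\rank X}\mu_i^\gamma\Big(1+\frac\gamma L\log\frac1{\sigma_i(X)}\Big),\label{eq:entropy}\\
\max_l\|\Lambda^jG_l\|_*&\ge e_j(H)\Big(1+\frac1L\log\frac1{\sigma_j(X)}\Big).\label{eq:best}
\end{align}
\end{lemma}

\begin{proof}
The matrix $G_lW_l^T$ has the same nonzero eigenvalues as $X\hat NB_l^TW_l^TA_l^T=H$. Hence $\Lambda^j(G_lW_l^T)$ has spectral radius $v_j(H)$, which gives the first inequality. Since $A_lB_{l+1}=X$, $A_L=I$ and $B_1=I$, the product of the gradients is
\[
G_LG_{L-1}\cdots G_1X^T=H^L .
\]
Submultiplicativity gives the second inequality.

Let $\bar s_i$ be the geometric mean of $\sigma_i(G_l)$ over the layers. Then
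\[
\frac1L\sum_l\sigma_i(G_l)^\gamma\ge\bar s_i^\gamma\ge\mu_i^\gamma\big(1+\gamma\log(\bar s_i/\mu_i)\big).
\]
By \eqref{eq:volumes}, the sequence $\log(\bar s_i\sigma_i(X)^{1/L}/\mu_i)$ has nonnegative partial sums. Its sum against the decreasing positive weights $\mu_i^\gamma$ is therefore nonnegative, and \eqref{eq:entropy} follows.

This argument needs only $\hat N\succ0$. Apply it with $\gamma=1$ to the layers $\Lambda^jW_l$ and the matrix $\Lambda^j\hat N$. Every singular value of $\Lambda^jX$ is at most $\sigma_j(X)$, which gives \eqref{eq:best}.
\end{proof}

Next, consider one step of size $\tau\le t$ on a layer $W$. We drop the index $l$ and mark updated quantities by $+$. With $S=\diag(s_i)$, define
\[
\Omega=V^TW^TU,\qquad w_i=1-\Omega_{ii},\qquad b_i=1-(1-\tau c_i)^2,\qquad g=\sum_is_ic_iw_i,\qquad q=\langle\hat N,Z_+-Z\rangle .
\]
Here $0\le w_i\le2$, $\tau c_i\le b_i\le2\tau c_i$ and $s_i\le c_i\le1$, and the $c_i$ are nonincreasing. We write $\bar g$ for the average of $g$ over all $L$ layers at the current point. Since $UV^TQ=PUV^T=D$, the update satisfies
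\begin{equation}\label{eq:update}
W_+-UV^T=(I-\tau P)(W-UV^T)(I-\tau Q).
\end{equation}
Consequently,
\begin{equation}\label{eq:omega}
\Omega_+:=V^TW_+^TU=I+(I-\tau C)(\Omega-I)(I-\tau C),\qquad(\Omega_+)_{ii}=\Omega_{ii}+b_iw_i .
\end{equation}
By cyclic permutation, $S\Omega$ has the same nonzero eigenvalues as $H$, and $S\Omega_+$ has those of $X\hat NX_+^T$.

\begin{lemma}\label{lem:step}
If all layers have norm at most one, then $\|W_+\|\le1$ and the following hold.
\begin{enumerate}
\item[(a)] $\|W_+\|_*\le\|W\|_*+\sum_ib_iw_i$.
\item[(b)] $\nu\sigma_i(X)^4\le s_i\le\sigma_i(X)$.
\item[(c)] $q\ge2\sum_is_ib_iw_i+\nu\|X_+-X\|_F^2\ge2\tau g+\nu\|X_+-X\|_F^2$.
\item[(d)] $\|Z_+-Z\|_F^2\le q/2$ and $\phi(Z_+)\le\phi(Z)-q/2+\zeta^2/2$.
\item[(e)] $\sum_i\sigma_i(X)^4(1-\sigma_i(X)^2)\le4L\bar g/\nu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\Upsilon=\diag(\sqrt{b_i})$, equation \eqref{eq:update} reads
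\[
W_+=(I-\tau P)W(I-\tau Q)+U\Upsilon^2V^T=[\,I-\tau P,\ U\Upsilon\,]\diag(W,I)\,[\,I-\tau Q,\ V\Upsilon\,]^T .
\]
Both bracketed matrices have orthonormal rows, so $\|W_+\|\le1$.

(a) Write $W=YY'^T$ with $\|Y\|_F^2=\|Y'\|_F^2=\|W\|_*$, and let $U_i,V_i$ denote columns. The nuclear norm of $(I-\tau P)W(I-\tau Q)$ is at most
\[
\tfrac12\big(\|(I-\tau P)Y\|_F^2+\|(I-\tau Q)Y'\|_F^2\big)=\|W\|_*-\tfrac12\sum_ib_i\big(\|Y^TU_i\|^2+\|Y'^TV_i\|^2\big)\le\|W\|_*-\sum_ib_i\Omega_{ii}.
\]
The term $U\Upsilon^2V^T$ adds at most $\sum_ib_i$.

(b) The upper bound follows from the definition of $G$. The positive semidefinite matrix $A^THA$ equals $GW^TA^TA$, so $(A^THA)^2\preceq GG^T$. Taking square roots,
\begin{equation}\label{eq:dom}
A^THA\preceq USU^T .
\end{equation}
Thus $s_i\ge\lambda_i(A^THA)\ge\lambda_i(X^THX)=\lambda_i(Z\hat NZ)\ge\nu\sigma_i(X)^4$.

(c) Let $\Delta=X_+-X=A(W_+-W)B$. Then $q=2\langle G,W_+-W\rangle+\|\Delta\hat N^{1/2}\|_F^2$. By \eqref{eq:omega}, the inner product equals $\sum_is_ib_iw_i$.

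(d) Let $R=U^TW-V^T$. Since $\|W\|\le1$, row $i$ of $R$ has squared norm at most $2w_i$, and column $j$ of $RV$ has squared norm at most $2w_j$. Both $s_i$ and $c_i$ are nonincreasing, so $s_ic_j^2\le s_ic_i+s_jc_j$. Hence
\[
\|S^{1/2}CR\|_F^2\le2g,\qquad\|S^{1/2}RQ\|_F^2=\sum_{i,j}s_ic_j^2(RV)_{ij}^2\le4g .
\]
By \eqref{eq:update}, $U^T(W_+-W)=-\tau CR(I-\tau Q)-\tau RQ$. Using \eqref{eq:dom},
\[
\nu\|X^T\Delta\|_F^2\le\|\hat N^{1/2}X^TA(W_+-W)\|_F^2\le\|S^{1/2}U^T(W_+-W)\|_F^2\le12\tau^2g .
\]
Also $\|\Delta\|\le4\tau$ by \eqref{eq:update}, and $Z_+-Z=X^T\Delta+\Delta^TX+\Delta^T\Delta$. Therefore
\[
\|Z_+-Z\|_F^2\le96\tau^2g/\nu+32\tau^2\|\Delta\|_F^2\le48\tau q/\nu\le q/2 .
\]
Smoothness now gives $\phi(Z_+)-\phi(Z)\le-q+\zeta\|Z_+-Z\|_F+\frac12\|Z_+-Z\|_F^2\le-q/2+\zeta^2/2$.

(e) For any layer put $F=S(I-\Omega)$. Then $\tr(SF)=\sum_is_i^2w_i\le g$ and $\|F\|_F^2\le2g$. So
\[
\tr H^2=\tr(S-F)^2\ge\|G\|_F^2-4g .
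\]
Average over the layers, apply \eqref{eq:entropy} with $\gamma=2$, and use $\log(1/z)\ge1-z$.
\end{proof}

On $\mathcal Z$ we have $\phi(I)\le\phi\le\phi(0)\le\phi(I)+n/2$. Summing (d) therefore shows that, on every run,
\begin{equation}\label{eq:budget}
\sum_{k<k'}q_k\le2n\qquad\text{whenever }k'\zeta^2\le1 .
\end{equation}
The loss cannot detect exponentially small singular values, so we control them separately through $\psi_k:=-\log v_\rho(X_k)\ge0$.

\begin{lemma}\label{lem:volume}
If $\rank X_0\ge\rho$, then almost surely $\rank X_k\ge\rho$ for all $k$, and
\[
\E\psi_k\le(1-\theta/L)^k\psi_0+\frac{3nL}\theta\log\frac{40}t .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be uniform on $[t/2,t]$. For every complex $z$,
\[
\E\log|\tau-z|\ge\log|1-z|-\log(40/t).
\]
Indeed, for $|z|\ge2$ we have $|1-z|\le3|\tau-z|$. For $|z|<2$ we have $|1-z|\le3$, and the expectation is at least $\log(t/4)-1$, its value at the midpoint. By factorization, every polynomial $\chi$ satisfies
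\begin{equation}\label{eq:poly}
\E\log|\chi(\tau)|\ge\log|\chi(1)|-\deg\chi\cdot\log(40/t).
\end{equation}

Fix a state of rank at least $\rho$, together with $\hat N$ and the layer. Let $\varrho(\tau)$ be the spectral radius of $\Lambda^\rho(S\Omega_+)$, with $\Omega_+$ given by \eqref{eq:omega}. At $\tau=1$, \eqref{eq:c} makes $\Omega_+$ block diagonal with leading block $I_\rho$. Hence $\varrho(1)\ge v_\rho(G)$.

The polynomial $\chi_m(\tau)=\tr[(\Lambda^\rho(S\Omega_+))^m]$ has degree at most $2\rho m$, and $|\chi_m(\tau)|\le2^n\varrho(\tau)^m$. Apply \eqref{eq:poly}, divide by $m$, and take the upper limit. This gives
\[
\E\log\varrho(\tau)\ge\log v_\rho(G)-2\rho\log(40/t).
\]
On the other hand, $\varrho(\tau)\le v_\rho(X\hat NX_+^T)\le e^{-\psi-\psi_+}$.

By \eqref{eq:volumes}, every layer satisfies $\log v_\rho(G_l)\ge\rho\log\nu-2\psi$. The average over layers exceeds this bound by at least $\psi/L$. The layer is redrawn with probability $\theta$, so the conditional expectation of $\psi_+$ is at most $(1-\theta/L)\psi+3n\log(40/t)$. In particular $\psi_+$ is finite almost surely. Iterating proves the lemma.
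\end{proof}

To state the main result, we need a notion of stationarity for subspaces.

\begin{definition}
Let $\Pi$ be an orthogonal projector of rank $p$, and use an orthonormal basis in which $\Pi=\diag(I_p,0)$. For $\Theta\in\R^{p\times(n-p)}$, let $h(\Theta)$ be the value of $\phi$ at the projector onto the row space of $[\,I_p,\ \Theta\,]$. We call $\Pi$ \emph{$\epsilon$-second-order stationary} if $\|\nabla h(0)\|_F\le\epsilon$ and $\mathcal H:=\nabla^2h(0)\succeq-\epsilon I$. For $p=n$ the condition is empty.
\end{definition}

Write $\hat\Theta=\left(\begin{smallmatrix}0&\Theta\\\Theta^T&0\end{smallmatrix}\right)$. To second order, the projector in the definition is $\Pi+\hat\Theta+\diag(-\Theta\Theta^T,\Theta^T\Theta)$. With $N=N(\Pi)$ in block form, it follows that
\begin{equation}\label{eq:hess}
\nabla h(0)=-2N_{12},\qquad\tfrac12\mathcal H\Theta=N_{11}\Theta-\Theta N_{22}-\big(N'(\Pi)[\hat\Theta]\big)_{12}.
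\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Suppose Assumptions~\ref{ass:loss} and~\ref{ass:step} hold, all initial layers have norm at most one, and $\rank X_0\ge\rho$. For $\epsilon,\delta\in(0,1)$, let
\[
\kappa=\frac{Ln}{t\epsilon\delta}\log\Big(3+\log\frac1{\sigma_\rho(X_0)}\Big),\qquad0<\zeta\le\kappa^{-C_0},\qquad T=\lceil\zeta^{-7/4}\rceil .
\]
Run Algorithm~\ref{alg} with $\theta\in[\zeta^{1/100},1]$. Let $a$ be uniform on $\{T,\dots,2T\}$ and independent of the run.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, there is an orthogonal projector $\Pi$ of rank at least $\rho$ with $\|Z_a-\Pi\|\le\epsilon$. In particular, $\sigma_\rho(X_a)\ge1-\epsilon$.
\item[(ii)] Suppose also that $\theta=\zeta^{1/100}$, and that the entries of the $\Xi_k$ on and above the diagonal are drawn independently and uniformly from $[-\zeta/n,\zeta/n]$. Then (i) holds with $\Pi$ also $\epsilon$-second-order stationary.
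\end{enumerate}
\end{theorem}

Part (i) includes the case $\theta=1$, $\Xi_k=0$. For $\zeta=\kappa^{-C_0}$, the iteration count is polynomial in $\kappa$, which does not involve the hidden widths.

\begin{proof}
Put $\eta=\zeta^{4/5}$ and $K=\lceil\zeta^{-1/20}\rceil$. In this proof, $O(z)$ denotes a quantity of norm at most $\kappa^cz$, where $c$ is an absolute constant independent of $C_0$. This absorbs fixed powers of $L$, $n$, $1/\nu$, $1/t$, $1/\epsilon$ and $1/\delta$. Only finitely many such estimates occur. We take $C_0$ large enough that each positive power of $\zeta$ below outweighs all these factors.

\medskip\noindent\textbf{Step 1: A quiet window.}
Call the window $\{a,\dots,a+K-1\}$ \emph{quiet} if the sum of $q_k+\bar g_k$ over it is at most $\eta^2/K$. Lemma~\ref{lem:step}(c) gives $\E q_k\ge t\theta\,\E\bar g_k$. By \eqref{eq:budget},
\[
\E\sum_{k<3T}(q_k+\bar g_k)\le\frac{4n}{t\theta}.
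\]
Each index lies in the window with probability at most $K/T$. By Markov's inequality, the window fails to be quiet with probability at most $4nK^2/(t\theta\eta^2T)=O(\zeta^{1/25})$.

Let $\Pi$ be the spectral projector of $Z_a$ for the eigenvalues above $1/2$. Let $p$ be its rank and $N=N(\Pi)$. In a quiet window, Lemma~\ref{lem:step}(e) shows that each eigenvalue of $Z_k$ is either $1-O(\eta^2)$ or $O(\eta)$. Parts (c) and (d), with the Cauchy--Schwarz inequality, then give
\begin{equation}\label{eq:quiet}
X_k=X_a+O(\eta),\qquad Z_k=\Pi+O(\eta),\qquad\hat N_k=N+O(\eta)\qquad(a\le k\le a+K).
\end{equation}
Throughout the window, every layer also has $g=O(\eta^2)$.

\medskip\noindent\textbf{Step 2: Evasion of flat areas.}
Suppose the window is quiet and $p<\rho$. Put $j=p+1$. We show that
\[
\Phi_k:=e_j(X_kNX_k^T)
\]
grows geometrically, however small it is.

Consider one step in the window. For $i\le p$ we have $c_i=1$, and $s_i\ge\nu/4$ by Lemma~\ref{lem:step}(b). Hence $w_i=O(\eta^2)$. So the first $p$ rows of the contractions $\Omega$ and $\Omega_+$ are within $O(\eta)$ of the rows of the identity. For $i>p$, the same lemma gives $s_i=O(\eta^{1/2})$.

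For an index set $\mathcal I$, let $s_{\mathcal I}=\prod_{i\in\mathcal I}s_i$. Put $s_*=s_1\cdots s_p$ and $\mathcal S=\sum_{|\mathcal I|=j}s_{\mathcal I}=\|\Lambda^jG\|_*$. We expand
\[
e_j(H)=e_j(S\Omega)=\sum_{|\mathcal I|=j}s_{\mathcal I}\det\Omega_{\mathcal I\mathcal I},
\]
and likewise $e_j(S\Omega_+)$. All these minors have absolute value at most one.

A set that misses an index $i\le p$ contains an index $i'>p$. Exchanging the two shows that all such sets have total weight at most $\sum_{i\le p<i'}(s_{i'}/s_i)\mathcal S=O(\eta^{1/2})\mathcal S$. For $\mathcal I=\{1,\dots,p,i\}$, replace the first $p$ rows by rows of the identity, one at a time. Hadamard's inequality shows that the minor equals its last diagonal entry up to $O(\eta)$. With $x:=1-e_j(H)/\mathcal S\in[0,1)$, we obtain
\begin{align*}
s_*\sum_{i>p}s_iw_i&=\big(x+O(\eta^{1/2})\big)\mathcal S,\\
e_j(S\Omega_+)&=e_j(H)+s_*\sum_{i>p}s_ib_iw_i+O(\eta^{1/2})\mathcal S .
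\end{align*}

The truncation enters at this point. Because $p+1\le\rho$, equation \eqref{eq:c} gives $c_i\ge s_i/s_{p+1}$ for all $i>p$. By the Cauchy--Schwarz inequality and $s_*s_{p+1}\le\mathcal S$,
\[
s_*\sum_{i>p}s_ib_iw_i\ge\frac{ts_*}{2s_{p+1}}\sum_{i>p}s_i^2w_i\ge\frac t{4n\mathcal S}\Big(s_*\sum_{i>p}s_iw_i\Big)^2 .
\]
Thus $e_j(S\Omega_+)\ge e_j(H)+\big(tx^2/(4n)-O(\eta^{1/2})\big)\mathcal S$. If $x\ge1/2$, the bracket is positive. If $x<1/2$, then $e_j(H)\le\mathcal S\le2e_j(H)$. In both cases,
\[
e_j(S\Omega_+)\ge e_j(H)\Big(1+\frac{tx^2}{4n}-O(\eta^{1/2})\Big).
\]
We also have
\[
e_j(S\Omega_+)=\big\langle\Lambda^j(X\hat N^{1/2}),\Lambda^j(X_+\hat N^{1/2})\big\rangle\le e_j(H)^{1/2}\,e_j(X_+\hat NX_+^T)^{1/2}.
\]
Since $(1-O(\eta))N\preceq\hat N\preceq(1+O(\eta))N$, replacing $\hat N$ by $N$ changes each factor on the right by a relative error $O(\eta)$. Therefore
\begin{equation}\label{eq:growth}
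\log\Phi_{k+1}-\log\Phi_k\ge\frac{tx_k^2}{4n}-O(\eta^{1/2}).
\end{equation}

Call an iteration \emph{good} if the layer is redrawn and equals the first maximizer of $\|\Lambda^jG_l\|_*$. In the present situation, \eqref{eq:best} gives $x_k\ge1/(2L)$ at a good iteration. The maximizer is determined before the draw. So, without any conditioning on quietness, the number of good iterations in the window is binomial with parameters $K$ and $\theta/L$. By Chebyshev's inequality it is at least $K\theta/(2L)$, except with probability $O(\zeta^{1/25})$.

Next, $\psi_0\le ne^\kappa$, so $(1-\theta/L)^T\psi_0\le1$. Lemma~\ref{lem:volume} and Markov's inequality give $\psi_a=O(\zeta^{-1/100})$, except with probability $\delta/4$. We have $\Phi_a\ge\nu^ne^{-2\psi_a}$ and $\Phi_{a+K}\le2^n$. Outside the two exceptional events, summing \eqref{eq:growth} would give
\[
\frac{tK\theta}{32nL^3}\le n\log\frac2\nu+2\psi_a+O(K\eta^{1/2})=O(\zeta^{-1/100}).
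\]
This is impossible because $K\theta\ge\zeta^{-1/25}$. Hence the window is quiet and $p\ge\rho$ with probability at least $1-\delta/2$. Together with \eqref{eq:quiet}, this proves (i).

\medskip\noindent\textbf{Step 3: The dynamics of the first layer.}
Suppose the window is quiet and $\rho\le p<n$. Use blocks relative to $\Pi$. For the first layer, $G=A^TX\hat N$. Put $|G|=VSV^T$ and
\[
E:=G^T(W-UV^T)=\hat NZ-|G| .
\]
Then $\|E\|_F^2\le2\sum_is_i^2w_i\le2g$, so $E=O(\eta)$. Moreover,
\begin{equation}\label{eq:comm}
E^T-E=Z\hat N-\hat NZ=:[Z,\hat N].
\end{equation}
With \eqref{eq:quiet}, this gives $N_{12}=O(\eta)$. In particular, $\|\nabla h(0)\|_F\le\epsilon$.

It also follows that $|G|=\diag(N_{11},0)+O(\eta)$. As a matrix function, $Q=\min\{1,|G|/s_\rho\}$. Since $p\ge\rho$, we get
\[
Q=\diag(Q_0,0)+O(\eta),\qquad Q_0:=\min\{1,N_{11}/\lambda_\rho(N_{11})\}.
\]
The matrix $M:=N_{11}^{-1}Q_0$ is symmetric and satisfies $I\preceq M\preceq I/\nu$.

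Now suppose the first layer is updated, and let $\Delta=X_+-X=O(\eta)$. Multiplying \eqref{eq:update} by $G^T$ and using $G^TP=QG^T$ gives the exact identity
\[
\hat NX^T\Delta=(I-\tau Q)E(I-\tau Q)-E .
\]
Its off-diagonal blocks are
\[
N_{11}(X^T\Delta)_{12}=-\tau Q_0E_{12}+O(\eta^2),\qquad N_{22}(X^T\Delta)_{21}=-\tau E_{21}Q_0+O(\eta^2).
\]
Since $X(I-\Pi)=O(\eta^{1/2})$, we have $(X^T\Delta)_{21}=O(\eta^{3/2})$. Hence $E_{21}=O(\eta^{3/2})$, and \eqref{eq:comm} yields $-E_{12}=[Z,\hat N]_{12}+O(\eta^{3/2})$. So $\Theta_k:=(Z_k)_{12}$ satisfies
\[
\Theta_{k+1}=\Theta_k+t_kM[Z_k,\hat N_k]_{12}+O(\eta^{3/2}).
\]

The diagonal blocks of $Z_k$ are constant to the same accuracy. For the second block, this follows from $X_k=X_a+O(\eta)$ and $X_a(I-\Pi)=O(\eta^{1/2})$. For the first block, let $\Pi_k=\Pi+O(\eta)$ be the projector onto the leading $p$ eigenvectors of $Z_k$. Then $I\succeq Z_k\succeq(1-O(\eta^2))\Pi_k$ and $\Pi-\Pi\Pi_k\Pi=\Pi(\Pi-\Pi_k)^2\Pi=O(\eta^2)$. Therefore
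\[
Z_k=\Pi+\hat\Theta_k+\diag(0,(Z_a)_{22})+O(\eta^{3/2}).
\]
By \eqref{eq:hess}, the derivative of $Z\mapsto[Z,N(Z)]_{12}$ at $\Pi$ in the direction $\hat\Theta$ is $-\frac12\mathcal H\Theta$. Also $[Z_k,\Xi_k]_{12}=(\Xi_k)_{12}+O(\eta^2)$. Taylor's theorem gives, at every first-layer step in the window,
\begin{equation}\label{eq:linear}
\Theta_{k+1}=\Theta_k+t_kM\big(F_a-\tfrac12\mathcal H\Theta_k+(\Xi_k)_{12}\big)+O(\eta^{3/2}),
\end{equation}
where $F_a$ depends only on $Z_a$.

\medskip\noindent\textbf{Step 4: Evasion of strict saddles.}
Assume the setting of (ii). Suppose $\rho\le p<n$ and that $\mathcal H$ has an eigenvalue below $-\epsilon$. These conditions are determined by $Z_a$. Since $M^{-1}\preceq I$, the symmetric generalized eigenvalue problem $\mathcal H\Psi=-2\alpha M^{-1}\Psi$ has a solution with $\alpha\ge\epsilon/2$ and $\|\Psi\|_F=1$. Put $y_k=\langle M^{-1}\Psi,\Theta_k\rangle$ and $\xi_k=\langle\Psi,(\Xi_k)_{12}\rangle$. In a quiet window, \eqref{eq:linear} becomes
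\begin{equation}\label{eq:scalar}
y_{k+1}=(1+\alpha t_k)y_k+t_k\langle\Psi,F_a\rangle+t_k\xi_k+O(\eta^{3/2}).
\end{equation}

Cut the window into blocks of length $J=\lfloor1/\theta\rfloor$. With probability at least $\theta/(3L)$, a given block begins with a redraw of layer $1$ and contains no other redraw. These events are independent, and there are at least $K\theta/2$ blocks. Since $K\theta^2\ge\zeta^{-3/100}$, such a block exists except with probability $\delta/4$. Let $u$ be the start of the first one.

Condition on $a$, all layer draws, all step sizes, and all $\Xi_k$ with $k\ne u$. This fixes $Z_a$ and $y_u$ and leaves the distribution of $\Xi_u$ unchanged. The product $\mathcal A=\prod_{u<k<u+J}(1+\alpha t_k)$ is at least $(1+\epsilon t/4)^{J-1}\ge\zeta^{-2}$. If the window is quiet, then $|y_{u+J}|\le1$, and unrolling \eqref{eq:scalar} gives
\[
y_{u+J}/\mathcal A=t_u\xi_u+y'+O(J\eta^{3/2}),
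\]
where $y'$ is fixed by the conditioning. So quietness forces $\xi_u$ into a fixed interval of length $O(J\eta^{3/2})$.

The variable $\xi_u$ is a linear combination of the independent entries of $\Xi_u$, and some coefficient has size at least $1/(2n)$. Its density is therefore at most $n^2/\zeta$. The interval has probability $O(J\eta^{3/2}/\zeta)=O(\zeta^{19/100})\le\delta/4$. Adding the failure probabilities proves (ii).
\end{proof}

A sufficiently small positive floor $m$ does not change the run. Indeed, $s_\rho\ge\nu^ne^{-2\psi_k}$ by \eqref{eq:volumes}. Lemma~\ref{lem:volume} and a union bound then show that a floor $m\le\exp(-\mathrm{poly}(T,\psi_0))$ is never active, except with additional probability $\delta$. A floor that stays fixed as the depth grows is not covered.

We now show that $r+1$ cannot be replaced by $r+2$. Let $\phi_j^*$ be the minimum of $\phi$ over matrices in $\mathcal Z$ of rank at most $j$. By Assumption~\ref{ass:loss}, it is attained at a projector, and $\phi_{j+1}^*\le\phi_j^*-2\nu$ for $j<n$.

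\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{ass:loss} and~\ref{ass:step} hold, all widths are at least $r+2$, and $L\ge8n^3/\nu^3$. Let the initial layers have norm at most one and satisfy
\begin{equation}\label{eq:trap}
\phi(Z_0)<\phi_r^*-\nu,\qquad\frac1L\sum_l\|W_l\|_*<r+\frac32 .
\end{equation}
These conditions define a nonempty, relatively open subset of the feasible set. On every run of Algorithm~\ref{alg}, and for every $k\le\min\{e^{L/8},\nu\zeta^{-2}\}$,
\[
\sigma_{r+2}(X_k)\le e^{-L/8},\qquad\phi(Z_k)\ge\phi_{r+1}^*-\tfrac n2e^{-L/4}\ge\phi_{r+2}^*+\nu .
\]
With exact gradients ($\zeta=0$), this holds for all $k\le e^{L/8}$.
\end{theorem}

\begin{proof}
Here $\rho=r+1$. Partial isometries of rank $\rho$ whose product realizes $\phi_\rho^*$ satisfy \eqref{eq:trap}, so the set is nonempty.

For $k\le\nu\zeta^{-2}$, Lemma~\ref{lem:step}(d) gives $\phi(Z_k)\le\phi_r^*-\nu/2$. Deleting all but the $r$ largest eigenvalues of $Z_k$ raises $\phi$ by at most $\frac n2\sigma_\rho(X_k)^2$. Hence $\sigma_\rho(X_k)^2\ge\nu/n$. By Lemma~\ref{lem:step}(b), $s_\rho\ge\beta:=\nu^3/n^2$ in every layer.

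Let $\mathcal N_k$ be the sum of the nuclear norms of the layers. In Lemma~\ref{lem:step}(a), the terms with $i\le\rho$ total at most $q_k/(2\beta)$, by part (c). Each remaining term is at most $4ts_i/\beta$. Therefore
\begin{equation}\label{eq:nuclear}
\mathcal N_{k+1}\le\mathcal N_k+\frac{q_k/2+n\,\sigma_{\rho+1}(X_k)}\beta .
\end{equation}

Whenever $\mathcal N_k\le(\rho+\frac34)L$, the inequality of arithmetic and geometric means gives
\[
v_{\rho+1}(X_k)\le\prod_lv_{\rho+1}(W_l)\le\Big(\frac{\rho+3/4}{\rho+1}\Big)^{(\rho+1)L}\le e^{-L/4}.
\]
In that case $\sigma_{\rho+1}(X_k)\le e^{-L/4}(n/\nu)^{\rho/2}\le e^{-L/8}$.

Suppose this last bound holds at all iterations before $k$, where $k$ is in the stated range. Then \eqref{eq:nuclear} and \eqref{eq:budget} give
\[
\mathcal N_k\le(\rho+\tfrac12)L+2n/\beta\le(\rho+\tfrac34)L .
\]
The singular value bound follows by induction. Deleting all but $\rho$ eigenvalues of $Z_k$ gives the bound on the loss.
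\end{proof}

Fix the other parameters and take $\zeta=\kappa^{-C_0}$. For large $L$, the range in Theorem~\ref{thm:lower} contains all $2T$ iterations of Theorem~\ref{thm:upper}. Both results then apply to the same run, with or without perturbations. From the set \eqref{eq:trap}, exactly $r+1$ singular values of $X_a$ are close to one with probability at least $1-\delta$, and all others are exponentially small.

\section{Least Squares and Deep Autoencoders}\label{sec:app}

We now translate Theorem~\ref{thm:upper} into a bound on the prediction error. Let $(x,y)$ have any distribution, empirical or not, with $\E\|x\|^2\le1$ and $\E\|y\|^2\le1$. Put $\Sigma=\E xx^T$ and $\Gamma=\E yx^T$. For $\lambda\in(0,1]$, define
\[
\mathcal R(F)=\E\|y-Fx\|^2+\lambda\|F\|_F^2,\qquad\mathcal R_j^*=\min_{\rank F\le j}\mathcal R(F).
\]
The network predicts $YXx$. The read-out $Y$ is eliminated by ridge regression, as in variable projection \cite{golub}. The remaining loss is
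\[
\mathcal E(Z):=\min_Y\big\{\E\|y-YXx\|^2+\lambda\|Y\|_F^2\big\}=\E\|y\|^2-\tr\big(\Gamma(Z\Sigma+\lambda I)^{-1}Z\Gamma^T\big).
\]
For a target accuracy $\epsilon_0\in(0,1)$, we train on
\begin{equation}\label{eq:ls}
\phi(Z)=\omega\Big(\mathcal E(Z)-\frac{\epsilon_0}{4n}\tr Z\Big),\qquad\omega=\frac{\lambda^7}{100}.
\end{equation}
The trace term changes $\mathcal E$ by at most $\epsilon_0/4$.

\begin{corollary}\label{cor}
The loss \eqref{eq:ls} satisfies Assumption~\ref{ass:loss} with $\nu=\omega\epsilon_0/(8n)$. Run Algorithm~\ref{alg} as in Theorem~\ref{thm:upper}(ii), with $t=\nu/100$, $\epsilon=\omega\lambda\epsilon_0/(20n)$ and $\zeta=\kappa^{-C_0}$. From any feasible initialization with $\rank X_0\ge\rho$, the predictor at iteration $2T$ satisfies
\[
\mathcal R(YX_{2T})\le\mathcal R_\rho^*+\epsilon_0
\]
with probability at least $1-\delta$. The number of iterations is polynomial in $L$, $n$, $1/\lambda$, $1/\epsilon_0$, $1/\delta$ and $\log(3+\log(1/\sigma_\rho(X_0)))$.
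\end{corollary}

\begin{proof}
Let $\mathcal J=(Z\Sigma+\lambda I)^{-1}$. The Woodbury identity gives $\|\mathcal J\|\le2/\lambda^2$ on $\mathcal Z$. Differentiation gives
\[
d\mathcal J=-\mathcal J\,dZ\,\Sigma\mathcal J,\qquad-\nabla\mathcal E=\lambda\mathcal J^T\Gamma^T\Gamma\mathcal J\succeq0 .
\]
Since $\|\Gamma\|_F\le1$, the first three derivatives of $\mathcal E$ are bounded by $4\lambda^{-3}$, $16\lambda^{-5}$ and $96\lambda^{-7}$. This verifies the assumption.

Let $\Pi$ be the projector of rank $p\ge\rho$ given by the theorem. We have $\mathcal E(\Pi)=\min\{\mathcal R(F):F\Pi=F\}$, so the minimum of $\mathcal E$ over projectors of rank $p$ is $\mathcal R_p^*$. We claim that
\begin{equation}\label{eq:benign}
\mathcal E(\Pi)\le\mathcal R_p^*+2n\epsilon',\qquad\epsilon':=3\epsilon/(\omega\lambda).
\end{equation}
This is a quantitative form of the classical landscape result in \cite{baldi}, and it is trivial for $p=n$.

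Put $\Sigma_\lambda=\Sigma+\lambda I$ and $\tilde M=\Sigma_\lambda^{-1/2}\Gamma^T\Gamma\Sigma_\lambda^{-1/2}$. Let $\tilde V$ be an orthonormal basis of the range of $\Sigma_\lambda^{1/2}\Pi$. Then $\mathcal E(\Pi)=\E\|y\|^2-\tr(\tilde V^T\tilde M\tilde V)$. Take unit vectors $u$ in this range and $w$ orthogonal to it, and consider the column spaces of
\[
V_s=\Sigma_\lambda^{-1/2}(I+swu^T)\tilde V .
\]
Along this curve the trace term is constant, and $\mathcal E$ equals a constant minus $(u+sw)^T\tilde M(u+sw)/(1+s^2)$. In blocks relative to $\Pi$, the curve has coordinates $\Theta(s)^T=(V_s)_2(V_s)_1^{-1}$. Since $(V_0)_2=0$ and $\|(V_0)_1^{-1}\|\le\sqrt2$, we have $\|\Theta'(0)\|_F^2\le2/\lambda$ and $\|\Theta''(0)\|_F\le4/\lambda$. Second-order stationarity and the chain rule give
\[
|u^T\tilde Mw|\le\epsilon',\qquad w^T\tilde Mw-u^T\tilde Mu\le\epsilon' .
\]
The first bound puts $\tilde M$ within $\epsilon'$ of its block diagonal part relative to $\tilde V$. The second shows that the $p$ largest eigenvalues of that part sum to at most $\tr(\tilde V^T\tilde M\tilde V)+p\epsilon'$. This proves \eqref{eq:benign}.

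Finally, $\mathcal R(YX)\le\mathcal E(Z)$ because $\|X\|\le1$. Lemma~\ref{lem:step}(d) and $\|Z_a-\Pi\|\le\epsilon$ give
\[
\mathcal E(Z_{2T})\le\mathcal E(\Pi)+\frac{n\epsilon}\omega+\frac{T\zeta^2}{2\omega}+\frac{\epsilon_0}4\le\mathcal R_\rho^*+\epsilon_0 .\qedhere
\]
\end{proof}

For an autoencoder, take $y=x$ and $\lambda=\epsilon_0/n$. The reconstruction error is then at most
\[
\sum_{i>\rho}\lambda_i(\Sigma)+2\epsilon_0 .
\]
If $r+1$ is at least the width of the narrowest layer, the first term is the smallest error that any linear network with these widths can achieve.

\section{Conclusions}

For the layerwise variant and the losses studied here, Simba's preconditioner overcomes vanishing gradients in time polynomial in the depth. It is guaranteed to do so in $r+1$ directions, up to the narrowest width, and in general in no more. This suggests choosing $r$ according to the dimension of the representation to be learned. We have not proved the law for nonlinear activations, momentum, simultaneous updates of all layers, or sampling of rows within a layer. Each of these remains open.

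\begin{thebibliography}{99}
\bibitem{simba} N. Tsipinakis and P. Parpas. Simba: A scalable bilevel preconditioned gradient method for fast evasion of flat areas and saddle points. arXiv:2309.05309, 2023.
\bibitem{baldi} P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. \emph{Neural Networks}, 2(1):53--58, 1989.
\bibitem{kawaguchi} K. Kawaguchi. Deep learning without poor local minima. \emph{NeurIPS}, 2016.
\bibitem{saxe} A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.
\bibitem{shamir} O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. \emph{COLT}, 2019.
\bibitem{arora} S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. \emph{ICLR}, 2019.
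\bibitem{duhu} S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. \emph{ICML}, 2019.
\bibitem{hxp} W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. \emph{ICLR}, 2020.
\bibitem{bah} B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505, 2019.
\bibitem{carlson} D. Carlson, E. Collins, Y.-P. Hsieh, L. Carin, and V. Cevher. Preconditioned spectral descent for deep learning. \emph{NeurIPS}, 2015.
\bibitem{muon} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{pethick} T. Pethick et al. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
\bibitem{drop} K. Gruntkowska, Y. Maziane, Z. Qu, and P. Richt\'arik. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
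\bibitem{ma} J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
\bibitem{rhee} M. Rhee, J. Simon, and D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.
\bibitem{yang} Y. Yang, Y. He, and S. Li. Convergence of spectral descent for non-smooth optimization. arXiv:2605.26977, 2026.
\bibitem{magakyan} G. Magakyan, P. Parrilo, and A. Ozdaglar. Spectral scaling laws of Muon. arXiv:2606.04058, 2026.
\bibitem{ge} R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem{jin} C. Jin, P. Netrapalli, R. Ge, S. Kakade, and M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.
\bibitem{cll} Z. Chen, Y. Li, and J. Lu. On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323, 2021.
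\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{golub} G. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.}, 10(2):413--432, 1973.
\end{thebibliography}

\end{document}
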